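# Removing few links keeps the loss of distributed admission control below $\Delta^{1/2+o(1)}$ under the 2-hop interference model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A wireless network that admits flows using only local information may have to reject some feasible demands. How much of this loss can be avoided by giving up a few links? This question is studied for Ganesan's distance-1 algorithm under the 2-hop interference model, assuming that a removed link carries neither traffic nor interference. The worst-case factor $\beta$ separating this algorithm from a centralized one can be linear in the maximum degree $\Delta$.

It is shown that for every $\varepsilon>0$ there is a $\delta>0$ with the following property. In any network of sufficiently large maximum degree $\Delta$, one can remove at most a fraction $\Delta^{-\delta}$ of the links at each node so that the remaining network has $\beta\le\Delta^{1/2+\varepsilon}$. The links are chosen once, before the demands are known. The exponent $1/2$ is optimal for every regular triangle-free network, even if each node may lose half its links. The upper bound is refined to account for the degeneracy of the network and the spread of the traffic. For complete bipartite networks, the factor $\Delta^\varepsilon$ cannot be replaced by a constant. The choice of links is shown to exist by a probabilistic argument, and no efficient procedure for finding it is given.

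## 1. Introduction

An application that needs a guaranteed bandwidth can be admitted to a wireless network only if all the promised transmissions still fit into one schedule. Deciding this exactly requires knowing the demands throughout the network. In the distributed algorithm of Ganesan [11], each node instead computes the time needed to serve the links in its 1-hop neighborhood. The true requirement may exceed all these estimates, and the largest possible ratio is denoted $\beta(G)$.

The analysis in [11] treats the network graph $G$ as given. A designer, however, may be willing to sacrifice some connectivity to make local decisions more accurate. The present paper asks: *how small can $\beta$ be made if every node must keep almost all of its links?*

One might expect little to change. For the complete bipartite network $K_{\Delta,\Delta}$ the ratio is $\Delta$, and after one percent of the links are removed at random it is still $\Omega(\Delta/\log\Delta)$. It turns out that a carefully chosen one percent reduces it to $\Delta^{1/2+o(1)}$. The best achievable value has this same order for all $\Delta$-regular triangle-free networks, whatever their size or structure.

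### 1.1. Link Removal and the 2-hop Interference Model

Under the 2-hop model, two links interfere if they share a node or if a third link joins them. A link is thus both a carrier of traffic and a source of interference between other links.

Throughout this paper, removing a link means that its two nodes no longer hear each other, so that interference is computed in the smaller graph. This is the situation in shared directional multichannels [7], where the designer decides which stations are connected. The results do not apply to links that are merely left idle while their endpoints remain within range.

### 1.2. System Model and Problem Formulation

A network is a finite simple graph $G=(V,L)$ with at least one link. A set of pairwise non-interfering links is an *induced matching*. A schedule assigns nonnegative durations to induced matchings. It satisfies a demand vector $\tau\in\mathbb R_{\ge0}^L$ if each link $\ell$ is active for time at least $\tau(\ell)$. The least total duration of such a schedule is $T^*(G,\tau)$, and $\tau$ is *feasible* if $T^*(G,\tau)\le1$.

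Write $\Gamma(v)$ for the set of neighbors of $v$, and $G_v$ for the subgraph induced by $\{v\}\cup\Gamma(v)$. As in [11], put

$$T_1^*(G,\tau)=\max_{v\in V}T^*(G_v,\tau),\qquad \beta(G)=\sup_{\tau\ne0}\frac{T^*(G,\tau)}{T_1^*(G,\tau)}.$$

**Definition 1.** Let $0\le\eta<1$. An *$\eta$-pruning* of $G$ is a spanning subgraph $G'$ such that $\deg_{G'}(v)\ge(1-\eta)\deg_G(v)$ for every node $v$. The minimum of $\beta(G')$ over all $\eta$-prunings is denoted $\beta_\eta(G)$.

The *load* of a node is the total demand of its links. The largest load is $\Lambda(\tau)$, and the largest demand of a single link is $\tau_{\max}$. The *degree* of a set $F\subseteq L$ is the largest number of its links at one node, and $\mathbf 1_F$ is its characteristic vector.

The *degeneracy* of $G$ is the largest minimum degree of a subgraph. It is at most the maximum degree, with equality for regular graphs. Finally, $[N]=\{1,\dots,N\}$ and $\lg=\log_2$.

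### 1.3. Summary of Results

In the upper bounds below, $\varepsilon>0$ is fixed, $\delta>0$ depends only on $\varepsilon$, and $\Delta$ is sufficiently large in terms of $\varepsilon$.

1. *A pruning theorem for all networks.* Every network of maximum degree at most $\Delta$ and degeneracy $\kappa$ has a $\Delta^{-\delta}$-pruning $G'$ such that, for all demands $\tau$ on $G'$,
$$T^*(G',\tau)\le\Delta^\varepsilon\max\Big\{\Lambda(\tau),\sqrt{\kappa\,\Lambda(\tau)\,\tau_{\max}}\Big\}.\tag{1}$$
In particular, $\beta(G')\le\Delta^\varepsilon\sqrt\kappa$ (Theorem 12).

2. *A matching lower bound.* If $G$ is $\Delta$-regular and triangle-free, and $\Delta^{-\delta}\le\eta\le1/2$, then
$$\sqrt\Delta/88\le\beta_\eta(G)\le\Delta^{1/2+\varepsilon}.$$
The exponent is unchanged if each link lies in at most $\Delta^{o(1)}$ triangles (Corollary 13).

3. *Splitting instead of removing.* The links of any network as in item 1 can be partitioned into subnetworks that each have $\beta\le\Delta^\varepsilon\sqrt\kappa$. The number of subnetworks depends only on $\varepsilon$. For every triangle-free network, regular or not, this bound is within a factor $O_\varepsilon(\Delta^\varepsilon\sqrt{\log\Delta})$ of the best possible with that many subnetworks (Corollary 14).

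4. *An unbounded factor is necessary.* For fixed $\eta<1$, the ratio $\beta_\eta(K_{n,n})/\sqrt n$ tends to infinity (Theorem 15).

Earlier work is discussed in Section 2. Section 3 describes the admission test and the idea of the pruning. Section 4 contains the proofs, and Section 5 lists open questions.

## 2. Related Work

Under primary interference, information from $d$ hops gives a ratio of at most $(2d+3)/(2d+2)$ on every network [10]. Under 2-hop interference, $\beta$ is unbounded. In [11] it is bounded below using matchings and cycles, and above using the imperfection ratio of the conflict graph, and it is evaluated on certain rings. Topology control usually seeks a sparse subnetwork that approximately preserves distances; see, for example, [9]. The effect on $\beta$ of removing a small fraction of the links does not appear to have been studied.

The closest earlier result is due to Alon, Moitra and Sudakov [3]. They constructed nearly complete graphs on $N$ vertices whose edges split into $N^{1+o(1)}$ induced matchings. They applied these graphs to the multichannels of Birk, Linial and Meshulam [7], using a bounded number of receivers per station. In the present terminology, they treat *uniform* demand on a *complete* or *complete bipartite* network. Their graphs are the starting point here. The new difficulty is to find, in an arbitrary network, one pruning that serves all demands.

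The least number of induced matchings covering all links is the strong chromatic index. Without pruning it can be of order $\Delta^2$; see [6] for recent bounds when a complete bipartite subgraph is excluded.

Alon et al. [1] studied the *multitasking capacity*, the largest $\alpha$ such that every matching $M$ contains an induced matching of size at least $\alpha|M|$. For bipartite graphs with $n$ nodes on each side, they proved three upper bounds:

- $\alpha\le9/\sqrt\Delta$ for $\Delta$-regular graphs;
- $\alpha=O((\log n/d)^{1/3})$ for average degree $d$;
- a bound of order $1/\sqrt n$ for dense graphs.

They also constructed regular graphs with $\alpha=\Omega(\log\Delta/\Delta)$, and others achieving $\Omega(1/\sqrt{\Delta\log\Delta})$ when only perfect matchings are considered. Constructions for small matchings appear in [2]. The square-root obstruction is therefore theirs, and Section 4.2 adapts their counting argument. The main contribution here is that, up to a factor $\Delta^{o(1)}$, every network is close to one that does no worse than this bound.

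Several familiar techniques are used. Resolving collisions through several random labels is the idea behind lossless expanders [8] and palette sparsification [5]. The treatment of irregular degrees in Proposition 7 is in the style of [14]. Section 4.4 combines the regularity lemma [13] with the fingerprint method of Kleitman and Winston [12].

## 3. A Distributed Algorithm

The network is first replaced, offline, by the pruning $G'$ of Theorem 12. Node $v$ then accepts a demand vector if

$$T^*(G'_v,\tau)\le\Delta^{-\varepsilon}/\sqrt\kappa,$$

and the vector is admitted when all nodes accept. This is the algorithm of [11] with an explicit threshold.

Inequality (1) also gives tests that allow more traffic when it is spread over many links. Fix a common parameter $r\in[1,\kappa]$. Each node checks that its load is at most $\Delta^{-\varepsilon}\sqrt{r/\kappa}$ and that each of its links demands at most $\Delta^{-\varepsilon}/\sqrt{r\kappa}$. If all checks succeed, then $\tau$ is feasible by (1).

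The pruning is built from a nearly complete graph $H$ on $N$ vertices whose edges split into roughly $N$ induced matchings. Each node of $G$ receives a constant number of vertices of $H$ as labels. A link is kept when all labels of one end are adjacent in $H$ to all labels of the other end. Few links fail this requirement.

Given a set of links to schedule, each link chooses one label at each end and takes the time slot of the resulting edge of $H$. Interference then arises only between links that choose the same edge of $H$. There are about $N^2$ edges available but only about $N$ slots, and this is the source of the square root. Having several labels per node allows the remaining collisions to be avoided even when the demands are chosen after the labels.

## 4. Performance Analysis

### 4.1. Preliminaries

**Lemma 2.** *If $G$ has maximum degree at most $\Delta$, then $T^*(G,\tau)\le2\Delta\Lambda(\tau)$. If every link of $G$ lies in at most $t$ triangles, then*
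$$\Lambda(\tau)\le T_1^*(G,\tau)\le(2t+1)\Lambda(\tau).$$

*Proof:* A link $uv$, and every link interfering with it, has an end in $\Gamma(u)\cup\Gamma(v)$. These links have total demand at most $2\Delta\Lambda(\tau)$. Hence each link in turn can be given enough time in $[0,2\Delta\Lambda(\tau)]$ while avoiding the interfering links already scheduled.

The links at $v$ interfere pairwise, so $\Lambda(\tau)\le T_1^*(G,\tau)$. To schedule $G_v$, serve these links one at a time and then serve $G[\Gamma(v)]$. The latter graph has maximum degree at most $t$, so it needs time at most $2t\Lambda(\tau)$. ∎

**Example 3.** All links of $K_{n,n}$ interfere, so $T^*(K_{n,n},\tau)=\sum_\ell\tau(\ell)\le n\Lambda(\tau)$, with equality for a perfect matching. Thus $\beta(K_{n,n})=n$.

Now remove each link independently with probability $\eta\le1/2$. The expected number of induced matchings of size $s$ is at most $n^{2s}2^{-s(s-1)}$. With high probability, all induced matchings have size $O(\log n)$ and $\Omega(n^2)$ links remain. Uniform demand then gives $\beta=\Omega(n/\log n)$. ∎

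The next lemma is the form in which [3] will be used.

**Lemma 4.** *For every $\gamma>0$ there is a $\theta\in(0,1/2]$ such that, for all sufficiently large $N$, some graph $H$ on $[N]$ has the following properties. Each vertex is nonadjacent to at most $N^{1-\theta}$ vertices, itself included. The edges split into at most $N^{1+\gamma}$ induced matchings.*

*Proof:* By [3, Theorem 2.6], there are an integer $C\ge2$ and a $\theta'\in(0,1]$ such that, for each large even $n$, some graph on $M=C^n$ vertices misses at most $M^{2-\theta'}$ edges and splits into at most $M^{1+\gamma/2}$ induced matchings. Choose $n$ with $2N\le M\le2C^2N$. At least half the vertices have at most $4M^{1-\theta'}$ other non-neighbors. Take the subgraph induced by $N$ of them, and put $\theta=\theta'/2$. ∎

If $Y$ is binomial and $y\ge2e\,\mathbb EY$, then
$$\Pr(Y\ge y)\le2^{-y}.\tag{2}$$
The following consequence of the Lovász Local Lemma is also needed.

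**Lemma 5.** *Consider finitely many events, each event $E$ being determined by a nonempty subset $S(E)$ of a family of independent random variables. Let $0<z\le1$. Suppose that for every variable $v$,*
$$\sum_{E:\,v\in S(E)}\Pr(E)\,e^{z|S(E)|}\le z/2.$$
*Then with positive probability none of the events occurs.*

*Proof:* Put $x(E)=\Pr(E)e^{z|S(E)|}\le1/2$. Since $1-x\ge e^{-2x}$ on $[0,1/2]$, the product of $1-x(E')$ over the events $E'$ sharing a variable with $E$ is at least $e^{-z|S(E)|}$. Thus $\Pr(E)\le x(E)\prod_{E'}(1-x(E'))$, which is the hypothesis of the general Local Lemma [4, Lemma 5.1.1]. ∎

### 4.2. Lower Bounds

An induced matching is determined by its set of nodes. As in [1], this limits the number of induced matchings, so a random set of links contains no large one.

**Lemma 6.** *Let $L_0\subseteq L$ be nonempty and of degree at most $D$. Let $r$ be an integer with $1\le r\le4D$, and put $p=r/(4D)$. Form $R$ by selecting each link of $L_0$ independently with probability $p$. Let $X$ be the largest size of an induced matching of $G$ contained in $R$. Then some $F\subseteq L_0$ of degree at most $r$ satisfies*
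$$T^*(G,\mathbf 1_F)\ge\frac{p|L_0|}{2\,\mathbb EX}.\tag{3}$$
*If all links of $L_0$ run between disjoint node sets $A$ and $B$, then the right side is at least*
$$\frac{|L_0|}{8e}\sqrt{\frac r{D|A||B|}}.\tag{4}$$

*Proof:* Let $F$ consist of the links of $R$ that meet fewer than $r$ other links of $R$ at each end. Its degree is at most $r$. Given that a link is selected, each end violates this condition with probability at most $pD/r=1/4$, by Markov's inequality. Hence $\mathbb E|F|\ge p|L_0|/2$.

For some outcome, $F$ is nonempty and $|F|/X\ge\mathbb E|F|/\mathbb EX$. At most $X$ links of $F$ can be active together, so (3) follows.

For the second assertion, put $z=e\sqrt{p|A||B|}$. For every integer $s\ge1$,
$$\Pr(X\ge s)\le\binom{|A|}s\binom{|B|}sp^s\le(z/s)^{2s}.$$
Consequently $\Pr(X\ge s)\le\min\{1,z^2/s^2\}$, and
$$\mathbb EX\le\int_0^\infty\min\{1,z^2/s^2\}\,ds=2z.$$
Substitution in (3) gives (4). ∎

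**Proposition 7.** *Let $G$ have maximum degree at most $\Delta$, average degree $d$ and degeneracy $\kappa$. Let $r$ be a positive integer.*

*(a) If $r\le\Delta$, some $F\subseteq L$ of degree at most $r$ has $T^*(G,\mathbf 1_F)\ge\frac d{44}\sqrt{r/\Delta}$.*

*(b) If $r\le\kappa$, some $F\subseteq L$ of degree at most $r$ has $T^*(G,\mathbf 1_F)\ge\frac1{62}\sqrt{r\kappa/\lg(4\Delta)}$.*

*Proof:* (a) Let $L_0$ be a maximum cut, with sides $A$ and $B$. Then $|L_0|\ge d|V|/4$ and $\sqrt{|A||B|}\le|V|/2$. Apply (4) with $D=\Delta$, noting that $16e<44$.

(b) Take a maximum cut $(A,B_0)$ of a subgraph of minimum degree $\kappa$, with $|A|\ge|B_0|$. Each node meets at least $k=\lceil\kappa/2\rceil$ cut links. Keep exactly $k$ of them at each node of $A$.

The nodes of $B_0$ that now have degree below $k/2$ meet fewer than half of the $k|A|$ kept links. Group the other nodes of $B_0$ by the interval $[D/2,D)$ containing their degree, where $D=k,2k,4k,\dots$. There are at most $\lg(4\Delta)$ groups. So for some group $B$, the set $L_0$ of kept links meeting $B$ satisfies
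$$|L_0|\ge\frac{k|A|}{2\lg(4\Delta)}\qquad\text{and}\qquad|L_0|\ge\frac{D|B|}2.$$
Multiplying gives $|L_0|^2/(D|A||B|)\ge\kappa/(8\lg(4\Delta))$. The degree of $L_0$ is at most $D$, and $r\le2D$. Apply (4), noting that $8e\sqrt8<62$. ∎

Taking $r=1$ and applying Lemma 2 gives the following bound.

**Corollary 8.** *If, in addition, every link of $G$ lies in at most $t$ triangles, then*
$$\beta(G)\ge\frac1{2t+1}\max\left\{\frac d{44\sqrt\Delta},\ \frac1{62}\sqrt{\frac\kappa{\lg(4\Delta)}}\right\}.$$

### 4.3. Upper Bounds

In Lemmas 9 and 10, $G$ has maximum degree at most $\Delta$ and degeneracy at most $\kappa$, where $1\le\kappa\le\Delta$. First the nodes are arranged in levels so that each has few neighbors at or above its own level.

**Lemma 9.** *There is a map $\phi:V\to\mathbb Z$ such that $|\phi(u)-\phi(v)|\le\lg(4\Delta)$ for every link $uv$, and such that each set*
$$U(v)=\{u\in\Gamma(v):\phi(u)\ge\phi(v)\}$$
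*has at most $5\kappa$ elements.*

*Proof:* It suffices to treat a connected graph with at least one link. Orient the links so that all outdegrees are at most $\kappa$. Define a matrix $M$ by $M_{uv}=1/\kappa$ if $u\to v$, by $M_{uv}=1/\Delta$ if $v\to u$, and by $M_{uv}=0$ otherwise.

This matrix is irreducible and has row sums at most $2$. By the Perron–Frobenius theorem, there is a positive vector $w$ such that
$$\sum_uw(u)M_{uv}\le2w(v)\quad\text{for all }v.$$
Put $\phi(v)=\lfloor\lg w(v)\rfloor$. Adjacent nodes satisfy $w(u)\le2\Delta w(v)$, which gives the first assertion.

Every $u\in U(v)$ has $w(u)>w(v)/2$. Hence at most $4\kappa$ of these nodes satisfy $u\to v$. At most $\kappa$ satisfy $v\to u$. ∎

An *arc* is an ordered pair $(x,y)$ of adjacent nodes of $G$, with *tail* $x$ and *head* $y$. Distinct arcs $(x,y)$ and $(x',y')$ *cross* if $xy'\in L$ or $x'y\in L$. In particular, arcs with a common tail cross. A set $A$ of arcs is *$k$-sparse* if its heads are distinct and every $A'\subseteq A$ contains at most $k|A'|$ crossing pairs.

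Fix $0<\gamma\le1/7$, and take $\theta$ from Lemma 4. For an integer $r$ with $1\le r\le2\Delta$, put
$$\sigma=r+\sqrt{r\kappa},\qquad k=\sigma\Delta^\gamma,\qquad N=\lceil\sigma\Delta^{2\gamma}\rceil,\qquad J=\lceil40/\gamma\rceil.$$
For large $\Delta$ one has $\Delta^{2\gamma}\le N\le\Delta^2$. Let $H$ be the graph on $[N]$ given by Lemma 4.

Given labelings $h_1,\dots,h_J:V\to[N]$, call a link $uv$ *fit* if $h_i(u)h_j(v)$ is an edge of $H$ for all $i,j\in[J]$. Call a node *heavy* if its degree in $G$ is at least $\Delta^\gamma$, and *light* otherwise.

**Lemma 10.** *If $\Delta$ is sufficiently large in terms of $\gamma$, there are labelings with the following properties.*

*(P1) At each heavy node, at most a fraction $\Delta^{-\gamma\theta}$ of the links are unfit.*

*(P2) For all $v$ and $i$, the map $h_i$ takes each value at most $k/r$ times on $U(v)$.*

*(P3) The arcs of any $k$-sparse set can be assigned indices in $[J]$ so that, whenever crossing arcs $(x,y)$ and $(x',y')$ have the same index $j$, one has $h_j(y)\ne h_j(y')$.*

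*Proof:* Choose all labels independently and uniformly. The $J$ labels of a node are regarded as one random variable. Two kinds of events will be avoided.

*Events at nodes.* Let $E_v$ be the event that (P1) or (P2) fails at $v$. Given the labels of $v$, its links are unfit independently, each with the same probability, which is at most $J^2N^{-\theta}\le J^2\Delta^{-2\gamma\theta}$. If $v$ is heavy, then $\Delta^{-\gamma\theta}\deg_G(v)\ge\Delta^{\gamma/2}$. By (2), property (P1) fails at $v$ with probability at most $2^{-\Delta^{\gamma/2}}$.

The expected number of times that $h_i$ takes a given value on $U(v)$ is at most $5\kappa/\sigma\le5\sigma/r$. The permitted number is $k/r=\Delta^\gamma\sigma/r\ge\Delta^\gamma$. Applying (2) again gives
$$\Pr(E_v)\le(JN+1)\,2^{-\Delta^{\gamma/2}}.$$
This event depends only on the variables of $v$ and its neighbors.

*Events on sets of arcs.* Call an arc $(x,y)\in A$ *$j$-isolated in $A$* if $h_j(y)\ne h_j(y')$ for every $(x',y')\in A$ crossing it. Let $A$ be nonempty, $k$-sparse, and connected under the crossing relation. Let $E_A$ be the event that no arc is $j$-isolated in $A$ for any $j$. Put $s=|A|$ and $f=\lceil s/2\rceil$.

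Fix $j$, and suppose that no arc is $j$-isolated. The crossing pairs whose heads agree under $h_j$ then form a graph on $A$ without isolated vertices. Such a graph contains a forest with $f$ edges.

There are at most $ks$ crossing pairs, so there are at most $(eks/f)^f\le(2ek)^f$ possible forests. Since the heads are distinct, all $f$ equalities prescribed by a given forest hold with probability $N^{-f}$. The probability for this $j$ is therefore at most
$$(2ek/N)^f\le(2e\Delta^{-\gamma})^f\le\Delta^{-\gamma s/4}.$$
The labelings are independent, so $\Pr(E_A)\le\Delta^{-10s}$. This event depends only on the variables of the $s$ heads.

*Avoiding all the events.* An arc crosses at most $2\Delta^2$ others. In a graph of maximum degree $D$, at most $(eD)^{s-1}$ connected sets of size $s$ contain a given vertex. Hence a given node is a head in at most $\Delta(2e\Delta^2)^{s-1}\le\Delta^{3s}$ of the sets $A$ of size $s$.

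With $z=1/\Delta$, the sum in Lemma 5 is at most
$$(\Delta+1)e^2(JN+1)2^{-\Delta^{\gamma/2}}+\sum_{s\ge1}(e\Delta^{-7})^s.$$
This is below $1/(2\Delta)$ for large $\Delta$. Fix labelings that avoid all the events. They satisfy (P1) and (P2).

To verify (P3), let $A$ be nonempty and $k$-sparse. Each connected component of $A$ is $k$-sparse, so some arc is $j$-isolated in $A$ for some $j$. Give this arc index $j$, remove it, and repeat on the remaining set. If two crossing arcs both receive index $j$, then the first to be removed was $j$-isolated while the second was present. Their heads therefore differ under $h_j$. ∎

**Theorem 11.** *For every $\varepsilon>0$ there are $\delta>0$ and $\Delta_0$ such that the following holds whenever $\Delta\ge\Delta_0$ and $1\le\kappa\le\Delta$. Every network of maximum degree at most $\Delta$ and degeneracy at most $\kappa$ has a $\Delta^{-\delta}$-pruning $G'$ in which, for all $r\ge1$, every set of links of degree $r$ splits into at most*
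$$\Delta^\varepsilon\big(r+\sqrt{r\kappa}\big)$$
*induced matchings of $G'$.*

*Proof:* Assume $\varepsilon\le1$ and put $\gamma=\varepsilon/7$.

*The pruning.* Let $P=\lceil\Delta^\gamma\rceil$. Choose a coloring $c:V\to[P]$ with as few monochromatic links as possible. At each node at most a fraction $1/P$ of the links are monochromatic, since otherwise recoloring that node would reduce their number. Remove these links.

Next, for each power of two $r\le2\Delta$, apply Lemma 10 to the original graph $G$. Remove the unfit links whose ends are both heavy. Call the resulting graph $G'$. Each node has lost at most a fraction
$$\Delta^{-\gamma}+\Delta^{-\gamma\theta}\lg(4\Delta)\le\Delta^{-\delta}$$
of its links, where $\delta=\gamma\theta/2$.

*Types of links.* Regard each link of $G'$ as an arc $(x,y)$ with $\phi(x)\ge\phi(y)$, breaking ties arbitrarily. Put $D=2\lfloor\lg(4\Delta)\rfloor+1$. The *type* of this link is
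$$\big(c(x),\ c(y),\ \phi(x)\bmod D\big).$$
Distinct links $(x,y)$ and $(x',y')$ of the same type have two properties.

(i) If they interfere in $G'$, then $xy'$ or $x'y$ is a link of $G'$. Indeed, $c$ is a proper coloring of $G'$. So the tails are nonadjacent in $G'$, as are the heads, and neither tail equals either head. If the tails or the heads coincide, then $xy'$ is one of the two links.

(ii) If $xy'\in L$, then $x\in U(y')$. Indeed, $x$ and $x'$ are both neighbors of $y'$, so their levels differ by less than $D$. Hence $\phi(x)=\phi(x')\ge\phi(y')$.

Now let $r\le2\Delta$ be a power of two, and use the parameters and labelings belonging to $r$. Let $F$ be a set of links of $G'$, all of one type, of degree at most $r$.

*Links with a light end.* If $(x',y')\in F$ has a light head, then at most $r\Delta^\gamma$ links $(x,y)\in F$ satisfy $xy'\in L$. By (i), the conflict graph on the links with light heads has an orientation with outdegrees at most $r\Delta^\gamma$. These links therefore split into at most $2r\Delta^\gamma+1$ induced matchings. The same argument applies to links with light tails. It may thus be assumed that all ends of links of $F$ are heavy.

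*Choosing a label at the tail.* For a node $y$, the reversed arcs $\{(y,x):(x,y)\in F\}$ have distinct heads and cross pairwise. There are at most $r\le k$ of them, so they form a $k$-sparse set. Applying (P3) for each $y$ gives every $\ell\in F$ an index $i(\ell)$ with the following property: links with the same head and the same index $i$ have tails that differ under $h_i$.

*Choosing a label at the head.* For $i\in[J]$ and $a\in[N]$, let
$$A_{i,a}=\{\ell=(x,y)\in F:\ i(\ell)=i,\ h_i(x)=a\}.$$
These sets partition $F$, and each has distinct heads by the previous step.

Fix $(x',y')\in A_{i,a}$, and count the arcs $(x,y)\in A_{i,a}$ with $xy'\in L$. By (ii) and (P2), there are at most $k/r$ choices for $x$. Each is the tail of at most $r$ links of $F$, so the count is at most $k$. It follows that $A_{i,a}$ is $k$-sparse. Applying (P3) to each $A_{i,a}$ gives every $\ell\in F$ a second index $j(\ell)$.

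*Assigning slots.* Let $\ell=(x,y)$ have indices $i$ and $j$. Since $\ell$ is fit, $h_i(x)h_j(y)$ is an edge of $H$. The *slot* of $\ell$ records

- the pair $(i,j)$;
- which induced matching in the partition of $H$ contains $h_i(x)h_j(y)$;
- whether $h_i(x)<h_j(y)$.

There are at most $2J^2N^{1+\gamma}$ slots.

Suppose that distinct links $(x,y)$ and $(x',y')$ have the same slot and interfere in $G'$. By (i) and symmetry, assume that $xy'$ is a link of $G'$. Its ends are heavy, so it is fit, and $h_i(x)h_j(y')$ is an edge of $H$.

The edges $h_i(x)h_j(y)$ and $h_i(x')h_j(y')$ lie in one induced matching of $H$, and an end of the first is adjacent to an end of the second. They must therefore be equal. The last entry of the slot now gives
$$h_i(x)=h_i(x')\qquad\text{and}\qquad h_j(y)=h_j(y').$$
By the first equality, the two links are crossing arcs of the same set $A_{i,a}$. They have the same second index $j$, so the second equality contradicts (P3). Hence the links in each slot form an induced matching of $G'$.

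*Counting.* There are at most $P^2D$ types, and $N^{1+\gamma}\le2\sigma\Delta^{4\gamma}$. An arbitrary set of links of degree at most $r$ thus splits into at most
$$P^2D\big(2J^2N^{1+\gamma}+4r\Delta^\gamma+2\big)=O_\varepsilon\big(\sigma\Delta^{6\gamma}\log\Delta\big)$$
induced matchings. Rounding its degree up to a power of two at most doubles $\sigma$. Since $\varepsilon=7\gamma$, the theorem follows for large $\Delta$. ∎

**Theorem 12.** *For every $\varepsilon>0$ there are $\delta>0$ and $\Delta_0$ such that the following holds whenever $\Delta\ge\Delta_0$ and $1\le\kappa\le\Delta$. Every network of maximum degree at most $\Delta$ and degeneracy at most $\kappa$ has a $\Delta^{-\delta}$-pruning $G'$ that satisfies (1) for all demand vectors. In particular,*
$$\beta(G')\le\Delta^\varepsilon\sqrt\kappa.$$

*Proof:* Apply Theorem 11 with $\varepsilon/2$. Given $\tau\ne0$, write $\Lambda=\Lambda(\tau)$ and $F_s=\{\ell:\tau(\ell)>s\}$. The degree of $F_s$ is at most $\min\{\Delta,\Lambda/s\}$, and
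$$\tau=\int_0^{\tau_{\max}}\mathbf 1_{F_s}\,ds.$$
Only finitely many sets $F_s$ occur. Concatenating their schedules and using $\tau_{\max}\le\Lambda$ gives
$$\begin{aligned}
T^*(G',\tau)&\le\Delta^{\varepsilon/2}\int_0^{\tau_{\max}}\Big(\min\{\Delta,\Lambda/s\}+\sqrt{\kappa\Lambda/s}\Big)\,ds\\
&\le\Delta^{\varepsilon/2}\Big((1+\ln\Delta)\Lambda+2\sqrt{\kappa\Lambda\tau_{\max}}\Big).
\end{aligned}$$
This implies (1) for large $\Delta$. The bound on $\beta(G')$ follows because $\tau_{\max}\le\Lambda\le T_1^*(G',\tau)$. ∎

**Corollary 13.** *Let $\varepsilon,\delta,\Delta_0$ be as in Theorem 12, let $\Delta\ge\Delta_0$, and let $\Delta^{-\delta}\le\eta\le1/2$. If $G$ is $\Delta$-regular and each link lies in at most $t$ triangles, then*
$$\frac{\sqrt\Delta}{88(2t+1)}\le\beta_\eta(G)\le\Delta^{1/2+\varepsilon}.$$

*Proof:* Every $\eta$-pruning has average degree at least $\Delta/2$ and at most $t$ triangles on each link. Apply Corollary 8 for the lower bound, and Theorem 12 with $\kappa=\Delta$ for the upper bound. ∎

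Some dependence on triangles is needed in the lower bound, since a complete graph has $\beta=1$.

Theorem 11, on the other hand, is tight up to a factor $O(\Delta^\varepsilon)$ for every $\Delta$-regular network and every integer $r\in[1,\Delta]$. By Proposition 7(a), each $\frac12$-pruning contains a set of degree at most $r$ that requires at least $\sqrt{r\Delta}/88$ induced matchings.

In the next result no link is discarded. Interference is computed separately within each subnetwork.

**Corollary 14.** *For every $\varepsilon>0$ there is an integer $C$ such that, for all sufficiently large $\Delta$, the links of every network $G$ of maximum degree at most $\Delta$ and degeneracy $\kappa$ can be partitioned into at most $C$ subnetworks, each with $\beta\le\Delta^\varepsilon\sqrt\kappa$.*

*Conversely, if $G$ is triangle-free, then every partition into at most $C$ subnetworks has a member with*
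$$\beta\ge\frac1{88}\sqrt{\frac\kappa{C\lg(4\Delta)}}.$$

*Proof:* Take the pruning of Theorem 12 as the first subnetwork. Apply the theorem to the removed links, with the same parameters $\Delta$ and $\kappa$, and continue. Each round multiplies every remaining degree by at most $\Delta^{-\delta}$. No link remains after $C=\lfloor1/\delta\rfloor+1$ rounds.

For the converse, $G$ has a subgraph with at least $\kappa/2$ times as many links as nodes. Some member of the partition contains at least a fraction $1/C$ of these links, and so has degeneracy at least $\kappa/(2C)$. Apply Corollary 8 to that member. ∎

### 4.4. Complete Bipartite Topologies

The factor $\Delta^\varepsilon$ in the upper bounds cannot be replaced by a constant, however the links are chosen.

**Theorem 15.** *For all $\rho>0$ and $C>0$, and all sufficiently large $n$, every spanning subgraph $G$ of $K_{n,n}$ with at least $\rho n^2$ links satisfies $\beta(G)\ge C\sqrt n$. In particular, $\beta_\eta(K_{n,n})/\sqrt n\to\infty$ for each fixed $\eta<1$.*

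*Proof:* Fix $0<\xi\le\rho/16$. A pair of node sets is *$\xi$-regular* if any two subsets, containing at least a fraction $\xi$ of the respective sets, have link density within $\xi$ of that of the pair.

By the bipartite form of Szemerédi's regularity lemma [13], there is a $Q=Q(\xi)$ with the following property. For large $n$, each side of $G$ can be divided into $q\le Q$ parts, of sizes differing by at most one, so that all but $\xi q^2$ pairs of opposite parts are $\xi$-regular.

Let $L_0$ consist of the links in $\xi$-regular pairs of density at least $\rho/4$. Then
$$|L_0|\ge\rho n^2-\rho n^2/4-4\xi n^2\ge\rho n^2/2.$$

*Thin sets.* Put $\zeta=\rho\xi/(32Q)$. Call a node set $Z$ *thin* if $G[Z]$ has maximum degree at most $\zeta n$. Let $W(Z)$ be the union of the sets $Z\cap B$ over all parts $B$ with $|Z\cap B|<\xi|B|$. Then $|W(Z)|\le2\xi n$.

If $Z$ is thin, every link of $L_0$ inside $Z$ has an end in $W(Z)$. Otherwise $Z$ would contain a fraction at least $\xi$ of both parts of a $\xi$-regular pair of density at least $\rho/4$. Some node of $Z$ would then have at least $(\rho/8)\,\xi n/(2Q)>\zeta n$ neighbors in $Z$.

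*Few thin sets suffice.* For a set $S$ of links, let $Y(S)$ be the set of nodes at distance at least $2$ from every end of a link of $S$. Define
$$Z(S)=\{v\in Y(S):|\Gamma(v)\cap Y(S)|\le\zeta n\}.$$
This set is thin.

Given an induced matching $I$, start with $S=\emptyset$. While some link of $I\setminus S$ has an end with more than $\zeta n$ neighbors in $Y(S)$, add that link to $S$. Each step removes more than $\zeta n$ nodes from $Y(S)$, so the process stops with $|S|\le2/\zeta$.

Since $I$ is induced, all ends of links of $I\setminus S$ lie in $Y(S)$. By the stopping rule they lie in $Z(S)$. Thus every induced matching, apart from at most $2/\zeta$ of its links, lies in a member of a fixed family of at most $(n^2+1)^{2/\zeta}$ thin sets.

*Sampling.* Apply Lemma 6 to $L_0$ with $D=n$ and $r=1$, so that $p=1/(4n)$. Put $s=\lceil2e\sqrt{\xi n}\rceil$. An induced matching of $s$ links of $L_0$ inside a thin set $Z$ is determined by its node set. That set is the union of an $s$-subset of $W(Z)$ and an $s$-subset of $V$. Hence
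$$\begin{aligned}
\Pr(X\ge s+2/\zeta)&\le(n^2+1)^{2/\zeta}\Big(\frac{2e\xi n}s\Big)^s\Big(\frac{2en}s\Big)^s(4n)^{-s}\\
&\le(n^2+1)^{2/\zeta}\,4^{-s}=o(1/n).
\end{aligned}$$
As $X\le n$, it follows that $\mathbb EX\le6\sqrt{\xi n}$ for large $n$. By (3), some matching $F$ satisfies
$$T^*(G,\mathbf 1_F)\ge\frac{\rho\sqrt n}{96\sqrt\xi}.$$
Since $G$ is triangle-free, $T_1^*(G,\mathbf 1_F)=1$. Taking $\xi$ small enough completes the proof. ∎

**Example 16.** Nor can $\Delta^\varepsilon$ be replaced by $\kappa^\varepsilon$ when $\varepsilon<1/2$. Let $G=K_{a,b}$ with $b=a2^a$, which has degeneracy $a$. In any $\frac12$-pruning, some $a$ nodes of the larger side have the same neighborhood, and this neighborhood has at least $a/2$ nodes. There is therefore a matching of $\lceil a/2\rceil$ pairwise interfering links, and $\beta_{1/2}(G)\ge a/2$. ∎

## 5. Concluding Remarks

Under the 2-hop interference model, the loss of distance-1 admission control can be linear in the maximum degree $\Delta$. It was shown that, as $\Delta$ grows, removing a vanishing fraction of the links at each node always suffices to bring the loss to at most $\Delta^{1/2+o(1)}$. For regular triangle-free networks this exponent is optimal.

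Several questions remain. First, the events avoided in Lemma 10 involve arbitrarily large sets of links, and it would be useful to find a suitable pruning in polynomial time or by a distributed algorithm. Second, for fixed $0<\eta<1$, the ratio $\beta_\eta(K_{n,n})/\sqrt n$ is unbounded and is at most $n^{o(1)}$, but its growth rate is not determined here. Third, the bounds of Corollary 13 separate when links lie in many triangles, since 1-hop neighborhoods then reveal more than the node loads. Finally, one may ask whether pruning gives a polynomial gain under $K$-hop interference for $K\ge3$.
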